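# Counting the Scales of Adaptive Graph Scattering: Two Heads Reach the Burning Number

Claude

*Autonomous unpublished manuscript*

## Abstract

Adaptive graph scattering networks build their wavelets from an average of learned attention heads, each with a symmetric kernel and bounded scores. We ask how many dyadic scales such a network can make active on a given graph. One head gives O(log n) scales on n nodes, the same bound as for the predefined random walk. With two or more heads, the answer is governed by the burning number b(G). On every bounded-degree graph for which b(G) exceeds a constant multiple of log n, the largest number of active scales is Θ(b(G)), and the largest scattering energy of order m is Θ(b(G)^m). The upper bound requires neither reversibility nor a spectral gap. The lower bound uses a single input signal and a Parrondo ratchet formed by two heads. On a path, adding a second head raises the worst Euclidean frame bound from O(1) to Θ(n^{3/2}).

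## 1 INTRODUCTION

A graph scattering transform alternates wavelet filters with a pointwise nonlinearity and averages the results (Gama et al. (2019); Gao et al. (2019)). Following Coifman & Maggioni (2006), the filters are differences of dyadic powers of a diffusion operator. For the lazy random walk on an unweighted graph, only O(log n) of them matter, because the walk mixes in polynomial time.

The paper *Graph Scattering Networks with Adaptive Diffusion Kernel* (AGSN) learns the diffusion operator. Two hyperparameters keep every transition probability within a constant factor of that of the lazy walk. Several heads are averaged to stabilize training. The resulting operator defines a learned multiresolution analysis.

How many levels can this analysis have? One might expect the answer to remain logarithmic, since it is logarithmic for each head separately. The mixing time suggests a very different answer: an average of heads can mix exponentially slowly, which on a path leaves room for order n scales.

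We show that the answer on a path is of order √n, and that the general answer is the burning number, a parameter introduced to model social contagion. Two heads suffice to attain it. Neither further heads nor non-reversible kernels change its order on bounded-degree graphs. The upper bound has to distinguish the scales at which mass moves from the many scales at which it waits. The lower bound has to arrange, on an arbitrary graph, that one unit of mass visits many regions in succession.

Sections 2 and 3 give the definitions. Section 4 states the results, Section 5 compares them with earlier work, and Section 6 gives examples. The proofs are in the appendix.

## 2 PRELIMINARIES

**Notation:** $G=(V,E)$ is a connected simple graph with $n\ge2$ nodes, maximum degree $\Delta$ and distance $d$. For matrices, $\|\cdot\|$ is the $\ell^1\to\ell^1$ operator norm. Positive constants $c,C$, and those implicit in $\asymp$, depend only on the hyperparameters $k_1,k_2$ below and on any displayed subscript. For a Markov chain $(X_t)$, $\tau_S$ is the hitting time of $S$ and $\tau_u^+$ is the first return time to $u$.

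**Burning number:** $b(G)$ is the least $b$ such that $V$ can be covered by $b$ balls of radii $0,1,\dots,b-1$. It equals $\lceil\sqrt n\rceil$ on a path and never exceeds $2\lceil\sqrt n\rceil-1$ (Bonato et al. (2016)).

**Effective resistance:** Let a chain $P$ on $G$ be reversible with respect to positive, unnormalized weights $\pi$. Its conductances are $c(u,v)=\pi(u)P(u,v)$. Set

$$\mathcal E(f)=\langle f,(I-P)f\rangle_\pi=\sum_{uv\in E}c(u,v)(f(u)-f(v))^2,$$

$$R(u,\Omega)^{-1}=\min\{\mathcal E(f):f(u)=0,\ f|_\Omega=1\}.$$

We use the following standard facts (Levin & Peres (2017), Chapters 9–10).

- **(R1)** $R$ is a metric on $V$, and $(f(u)-f(v))^2\le R(u,v)\mathcal E(f)$.
- **(R2)** $R(u,v)$ is at most the sum of $1/c$ along any path from $u$ to $v$. Its reciprocal is at most the total conductance of any edge set separating them.
- **(R3)** $\mathbb P_u(\tau_\Omega<\tau_u^+)=1/(\pi(u)R(u,\Omega))$ for $u\notin\Omega$, and $\mathbb E_u\tau_v\le\pi(V)R(u,v)$.

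## 3 ADAPTIVE GRAPH DIFFUSION SCATTERING

### 3.1 KERNELS AND HEADS

Fix $k_1>0$ and $0<k_2<1$. A head of AGSN consists of nonzero node embeddings $W_u$ and a vector $\alpha$. With $\sigma$ the sigmoid, it defines

$$k(u,v)=\exp\Big(k_1\frac{\langle W_u,W_v\rangle}{|W_u||W_v|}\Big),\qquad K_u=\sum_{v\sim u}k(u,v),\qquad s_u=(1-k_2)\sigma(\langle W_u,\alpha\rangle)+\frac{k_2}2 .$$

The head moves from $u$ to a neighbor $v$ with probability $s_uk(u,v)/K_u$, and otherwise stays at $u$. Let $P$ be the average of the transition matrices of $h$ heads. The diffusion operator is the left-stochastic matrix $A=P^{\mathsf T}$, and $\mathcal A_h(G)$ denotes the set of these operators. Always

$$P(u,u)\ge k_2/2,\qquad P(u,v)\ge k_2e^{-2k_1}/(2\Delta)\quad(u\sim v).\tag{1}$$

We treat the $W_u$ as free vectors of dimension at least two. In AGSN they are learned functions of node descriptors, so they are free when the descriptors are distinct and the embedding network can interpolate. Only our lower bounds use this freedom.

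### 3.2 ACTIVE SCALES AND SCATTERING ENERGY

The wavelets are $\psi_0=I-A$ and $\psi_j=A^{2^{j-1}}-A^{2^j}$ for $j\ge1$. As in the AGSN experiments, $\rho$ is the ReLU and $Ux=\frac1n\sum_ux(u)$. Since $\psi_jx$ sums to zero,

$$U\rho\psi_jx=\|\psi_jx\|_1/(2n).\tag{2}$$

Thus $\|\psi_j\|/2\in[0,1]$ is exactly the largest first-order coefficient at scale $j$ among signals with $U|x|\le1$. We measure the number of active scales, and the energy of order $m$, by

$$\Sigma(A)=\sum_{j\ge0}\|\psi_j\|,\qquad \mathcal S_m(A)=\sup_{U|x|\le1}\ \sum_{j_1,\dots,j_m\ge0}\big(U\rho\psi_{j_m}\cdots\rho\psi_{j_1}x\big)^2 .$$

At most $\Sigma(A)/\epsilon$ wavelets have norm above $\epsilon$. By (2), each coefficient is at most $\prod_i(\|\psi_{j_i}\|/2)\le1$, so

$$\mathcal S_m(A)\le\Sigma(A)^m.\tag{3}$$

## 4 THE NUMBER OF LEARNABLE SCALES

### 4.1 GENERAL DIFFUSION OPERATORS

Suppose the diffusion reaches a set $S$ quickly. The following result bounds the number of active scales, however slowly the diffusion moves between the nodes of $S$.

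**Proposition 4.1** *Let $A$ be any left-stochastic $n\times n$ matrix with diagonal entries at least $\delta\in(0,1/2]$. Suppose that $\mathbb E_u\tau_S\le T_S$ for all $u$, where $T_S\ge1$. Then, with an absolute constant $C$,*

$$\Sigma(A)\le C\big(|S|+\log(nT_S/\delta)\big).$$

See Appendix A.1. The main difficulty is that a non-reversible chain can keep circulating long after its time averages have settled. We charge the scales spent circulating to earlier scales at which the time averages did change.

### 4.2 WHAT TWO HEADS CAN BUILD

The stationary weights of one head are comparable to the degrees. Two heads can realize any sufficiently gentle potential, with no restriction on its total height.

**Lemma 4.1** *There is $\gamma\in(0,1/10)$, depending only on $k_1,k_2$, with the following property. Let $h\ge2$, and let $H:V\to\mathbb R$ change by at most $\gamma$ across each edge. Then some $A\in\mathcal A_h(G)$ is reversible, has diagonal entries at least $1/2$, and satisfies*

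$$\pi(u)\asymp\deg(u)e^{-H(u)},\qquad c(u,v)\asymp e^{-H(u)}\quad(u\sim v).$$

Appendix A.2 gives the heads explicitly. In Appendix A.3 we use them to build a sequence of wells, which the diffusion occupies one after another.

**Proposition 4.2** *Let $h\ge2$, let $\Gamma\ge4$ be a power of two, and suppose $b(G)\ge C_\Gamma\log n$. There are $A\in\mathcal A_h(G)$, a node $o$, disjoint sets $\Omega_1,\dots,\Omega_\kappa$ with $\kappa\ge c_\Gamma b(G)$, and powers of two $t_l=t_1\Gamma^{2(l-1)}$, such that*

$$\mathbb P_o(X_t\notin\Omega_l)\le C\,\Gamma^{-1/2}\qquad(1\le l\le\kappa,\ \ t_l\le t\le2t_l).\tag{4}$$

*The constant in (4) does not depend on $\Gamma$.*

### 4.3 SCALES AND ENERGY

**Theorem 4.1** *Let $G$ be a connected graph.*

*(i) Every $A\in\mathcal A_1(G)$ satisfies $\Sigma(A)\le C\log n$.*

*(ii) For every $h$, every $A\in\mathcal A_h(G)$ satisfies $\Sigma(A)\le C\,b(G)\log(2\Delta)$.*

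*(iii) Let $h\ge2$, $m\ge1$ and $b(G)\ge C_m\log n$. There are $A\in\mathcal A_h(G)$ and a node $o$ such that $x=n\mathbf 1_o$ has at least $c_mb(G)^m$ scattering coefficients of order $m$ of size at least $c_m$.*

*Consequently, under the hypotheses of (iii),*

$$\sup_{A\in\mathcal A_h(G)}\Sigma(A)\asymp_\Delta b(G),\qquad \sup_{A\in\mathcal A_h(G)}\mathcal S_m(A)\asymp_{\Delta,m}b(G)^m .$$

The proof is in Appendix A.4. All constants are independent of $h$. The theorem holds however close the fixed hyperparameters are to the non-adaptive values $k_1=0$, $k_2=1$.

### 4.4 FRAME BOUNDS

Proposition 4.2 of AGSN concerns Euclidean frame bounds under a strict contraction assumption. Let

$$\mathcal N(A)=\sup_{\|x\|_2=1}\sum_{j\ge0}\|\psi_jx\|_2^2 .$$

The same construction gives the worst case of this quantity on a path, without that assumption (Appendix A.5).

**Corollary 4.1** *On the path with $n$ nodes, $\mathcal N(A)\le C$ for every $A\in\mathcal A_1$. For $h\ge2$ and large $n$, $\sup_{A\in\mathcal A_h}\mathcal N(A)\asymp n^{3/2}$.*

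## 5 RELATED WORKS

Gama et al. (2019) truncate the filter bank using the spectral gap. Perlmutter et al. (2023) prove gap-free frame bounds in a weighted norm for which the diffusion is self-adjoint. Such bounds do not count the scales visible to mean pooling. Tong et al. (2024) and Johnson et al. (2025) select scales from data for a fixed diffusion. We know of no earlier determination of how many scales a learned diffusion can activate.

For reversible chains, Shkolnikov (2013) obtains total variation estimates from entropy increments between times $t$ and $2t$. Estimates in terms of the logarithm of the mixing time, or of the inverse smallest stationary probability, cannot give Theorem 4.1. By Lemma 4.1, both quantities can be of order $n$ on a path. Hierarchies of metastable times are classical in the small-noise limit (Freidlin & Wentzell (2012)). Here the drift stays bounded, and the geometry of the graph limits the hierarchy.

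Several tools are borrowed. Lemma 4.1 implements the period-three ratchet of Parrondo's games (Harmer & Abbott (1999)). Step 2 of Appendix A.1 is a quantitative form of Foguel's argument for the zero–two law (Ornstein & Sucheston (1970); Foguel (1976)). The resolvent trace in Step 1 is the expected number of roots of a random spanning forest (Avena et al. (2018)). Estimating heat kernels through resistances follows Barlow et al. (2005).

## 6 EXAMPLES

**Paths and grids:** On a path, two heads can activate $\Theta(\sqrt n)$ scales, which is the largest possible order for bounded degree. For a cubic grid of fixed dimension $D$, comparing volumes gives $b(G)=\Theta(n^{1/(D+1)})$. A square grid therefore supports $\Theta(n^{1/3})$ scales with two heads and $O(\log n)$ with one.

**Expanders:** The hypothesis on $b(G)$ in (iii) cannot simply be removed. A family of 3-regular expanders has $b(G)=\Theta(\log n)$. If $(k_1,k_2)$ is close enough to $(0,1)$, every $A\in\mathcal A_h$ is close to the lazy walk in Euclidean operator norm. It then contracts the invariant space of zero-sum vectors by a fixed factor $\lambda<1$. Hence $\|\psi_j\|\le2\min(1,\sqrt n\,\lambda^{2^{j-1}})$ for $j\ge1$, and $\Sigma(A)=O(\log\log n)$.

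## 7 CONCLUSIONS

Averaging heads changes the multiresolution analyses that an adaptive scattering network can represent. One head is limited to logarithmically many scales, while two reach the burning number. For unbounded degrees, our bounds differ by a factor $\log\Delta$. The results concern representable kernels and include diffusion times far beyond those of the AGSN experiments. Whether training produces ratchets remains open.

## A APPENDIX

### A.1 PROOF FOR PROPOSITION 4.1

Put

$$\Lambda=I-A,\qquad \Pi_T=(I+T\Lambda)^{-1},\qquad \epsilon(T)=\|\Pi_T-\Pi_{2T}\|,\qquad \ell(t)=\|A^t\Lambda\|.$$

The function $\ell$ is nonincreasing. Also $\Pi_T=\mathbb EA^\zeta$, where $\zeta$ is geometric with $\mathbb P(\zeta\ge s)=(T/(1+T))^s$. In particular, $\Pi_T$ is left-stochastic.

**Step 1: variation of the resolvent.** Take $\zeta$ independent of the chain. Memorylessness gives

$$\Pi_T[z,u]=\mathbb P_u(X_\zeta=z)=f_T(u,z)\,\Pi_T[z,z],$$

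where $f_T(u,z)=\mathbb P_u(\tau_z\le\zeta)\le1$ is nondecreasing in $T$. The identity $2\Pi_{2T}=\Pi_T+\Pi_{2T}\Pi_T$, together with $\Pi_{2T}[z,u]\le\Pi_{2T}[z,z]$, yields $\Pi_{2T}[z,z]\le\Pi_T[z,z]$. Therefore

$$(\Pi_T[z,u]-\Pi_{2T}[z,u])_+\le\Pi_T[z,z]-\Pi_{2T}[z,z].$$

The columns of $\Pi_T-\Pi_{2T}$ sum to zero, so $\epsilon(T)\le2(\operatorname{tr}\Pi_T-\operatorname{tr}\Pi_{2T})$.

Splitting according to whether $\zeta<\tau_S$ gives

$$\Pi_T[z,z]\le T_S/T+\sum_{y\in S}\Pi_T[z,y].$$

Hence $\operatorname{tr}\Pi_T\le nT_S/T+|S|$. Use $\epsilon(2^i)\le2$ when $2^i<nT_S$, and telescope over the remaining $i$. This gives

$$\sum_{i\ge0}\epsilon(2^i)\le C\big(|S|+\log(nT_S)\big).\tag{5}$$

**Step 2: a zero–two estimate.** Let $Q,B$ be commuting left-stochastic matrices with $\|Q-QB\|\le1$. We claim that

$$\|(QB)^r(I-B)\|\le3/\sqrt r\qquad(r\ge1).\tag{6}$$

The entrywise minimum of $Q$ and $QB$ has column sums at least $1/2$. Scale its columns down to obtain $Y\ge0$ with column sums exactly $1/2$. Put $M=(I+B)/2$. Both $Y$ and $YB$ are at most $QB$ entrywise. Thus $Z=QB-YM$ is nonnegative, with column sums $1/2$.

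Since $M$ commutes with $QB$,

$$(QB)^r=Y(QB)^{r-1}M+Z(QB)^{r-1}.$$

By induction, $(QB)^r=\sum_w wM^{i(w)}$. Here $w$ ranges over the words of length $r$ in $Y,Z$, and $i(w)$ counts the letters $Y$. Each word has norm $2^{-r}$. Unimodality of the binomial coefficients gives

$$\|M^i(I-B)\|\le2\cdot2^{-i}\binom{i}{\lfloor i/2\rfloor}\le\frac2{\sqrt{i+1}}.$$

Now (6) follows from Jensen's inequality and $\mathbb E(1+\mathrm{Bin}(r,\frac12))^{-1}\le2/r$.

**Step 3: two improvements.** Suppose that $1\le T\le t$ are integers and $\ell(t)\le1/T$. We claim that

$$\ell(2^{10}t)\le\frac1{2T},\qquad \ell(2t)\le\frac{6\epsilon(T)}T.\tag{7}$$

The second inequality follows from

$$T\Lambda A^{2t}=(\Pi_T-\Pi_{2T})\,\big[(I+T\Lambda)A^t\big]\,\big[(I+2T\Lambda)A^t\big].$$

For the first, note that $\|A^t-A^{t+i}\|\le i/T$. Apply (6) with $Q=A^t$, $B=A^T$ and $r=324$. This gives $\|A^s(I-A^T)\|\le1/6$ for $s\ge648t$. The mean $\bar A=T^{-1}\sum_{i=0}^{T-1}A^i$ satisfies

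$$\|A^t(I-\bar A)\|\le\tfrac12,\qquad \Lambda=\Lambda(I-\bar A)+(I-A^T)/T.$$

Thus $T\ell(s+t)\le\frac12T\ell(s)+\frac16$ for $s\ge648t$. Two applications give $T\ell(650t)\le1/2$.

**Step 4: counting.** Call a pair of integers $(i,j)$ *valid* if $0\le i\le j$ and $\ell(2^j)\le2^{-i}$. Write $A=\delta I+(1-\delta)B$ with $B$ left-stochastic. Expanding as in Step 2,

$$\ell(t)\le2\max_a\mathbb P(\mathrm{Bin}(t,\delta)=a)\le C/\sqrt{\delta t}.$$

So $(0,j_0)$ is valid for some $j_0\le C\log(1/\delta)$.

Call $i$ *quiet* if $\epsilon(2^i)\le1/24$. The number $\nu$ of other indices is at most $24\sum_i\epsilon(2^i)$. Starting from $(0,j_0)$, repeat the following moves. Each preserves validity by (7).

1. If $i$ is not quiet, move to $(i+1,j+10)$.
2. If $i$ is quiet and $j>i$, move to $(i+2,j+1)$.
3. If $i$ is quiet and $j=i$, move to $(i+1,j+1)$.

Since $i$ increases strictly, move 1 occurs at most $\nu$ times. It raises $j-i$ by 9, whereas move 2 lowers $j-i$ by 1. Move 2 therefore occurs at most $j_0+9\nu$ times. It follows that all but at most $2j_0+19\nu$ integers $j\ge0$ are starting points of move 3. For each such $j$, (7) gives

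$$\|\psi_{j+2}\|\le2^{j+1}\ell(2^{j+1})\le12\epsilon(2^j).$$

Every other wavelet has norm at most 2. Hence

$$\Sigma(A)\le2(2+2j_0+19\nu)+12\sum_i\epsilon(2^i),$$

and (5) completes the proof. ∎

### A.2 PROOF FOR LEMMA 4.1

Let $\theta=\max(e^{-k_1},k_2^{1/4})<1$. Choose unit vectors $\mathbf e,\mathbf e'$ with $k_1(\langle\mathbf e,\mathbf e'\rangle-1)=\log\theta$, and put $\alpha=-(\mathbf e+\mathbf e')$. If $W_u$ has either direction, varying its length makes $s_u$ take every value in $(k_2/2,1/2)$ without changing $k$.

Let $F:V\to\mathbb Z$ change by at most 1 across each edge. Define two functions of integer levels:

- $\chi(i,i')=\theta$ if exactly one of $i,i'$ is $1$ modulo 3, and $\chi(i,i')=1$ otherwise;
- $\xi(i)=\theta$ if $3$ divides $i$, and $\xi(i)=1$ otherwise.

In the first kind of head, give $W_u$ direction $\mathbf e'$ if $F(u)\equiv1\pmod3$, and direction $\mathbf e$ otherwise. Then $k(u,v)=e^{k_1}\chi(F(u),F(v))$. Choose the lengths so that

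$$s_u=\frac\theta2\,\xi(F(u))\,\frac{K_u}{e^{k_1}\deg u}\in\Big[\frac{\theta^3}2,\frac\theta2\Big]\subset\Big(\frac{k_2}2,\frac12\Big).$$

The second kind of head has a constant embedding with $s_u=\theta/2$.

Let a fraction $\omega=\lfloor h/2\rfloor/h\in[1/3,1/2]$ of the heads be of the first kind. Then $P(u,u)\ge1/2$, and for $u\sim v$,

$$P(u,v)=\frac{\theta\,w(F(u),F(v))}{2\deg u},\qquad w(i,i')=1-\omega+\omega\,\xi(i)\chi(i,i')\in[\tfrac12,1].$$

Define $\mu$ on $\mathbb Z$ by $\mu(0)=1$ and $\mu(i)w(i,i+1)=\mu(i+1)w(i+1,i)$. Then $P$ is reversible with respect to $\pi(u)=\deg(u)\mu(F(u))$. Multiplying over one period gives

$$\frac{\mu(i+3)}{\mu(i)}=\frac{1-\omega+\omega\theta^2}{(1-\omega+\omega\theta)^2}=:e^{3\eta},\qquad 1+\tfrac29(1-\theta)^2\le e^{3\eta}\le4.$$

Thus $\mu(i)\asymp e^{\eta i}$. Set $\gamma=\frac13\log(1+\frac29(1-\theta)^2)\le\eta$. The choice $F=\lfloor-H/\eta\rfloor$ is admissible and gives $\mu(F(u))\asymp e^{-H(u)}$. Both estimates follow. ∎

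### A.3 PROOF FOR PROPOSITION 4.2

**Step 1: a tree with isolated segments.** Let $r=\lfloor b(G)/2\rfloor$ and $L=\lfloor r/36\rfloor$. Take a maximal set $Z$ of nodes at pairwise distances greater than $r$. Its balls of radius $r$ cover $V$, so $b(G)\le|Z|+r$. We may therefore keep exactly $r$ of these nodes, which we call terminals.

Let $\mathcal T$ be a subtree of $G$ that contains the terminals and has as few edges as possible. A tour around $\mathcal T$ shows that it has at least $r^2/2$ edges. Its leaves are terminals. Cutting it at terminals and branch nodes therefore gives at most $2r$ paths. These contain at least $r^2/(12L)-2r\ge r$ edge-disjoint subpaths of length $6L$, which we call *segments*.

For $x,x'\in\mathcal T$, minimality implies:

> **(∗)** If the tree path from $x$ to $x'$ contains $s$ consecutive edges of one segment, then $d(x,x')\ge s$.

Otherwise we could replace those edges by a shortest path from $x$ to $x'$, and connect the terminals with fewer edges.

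Let $o$ be a terminal, and order the segments by tree distance from $o$. Put

$$\beta=\gamma/4,\qquad \kappa=\lfloor\beta L/(2\log\Gamma)\rfloor\le r,$$

and keep the first $\kappa$ segments. For a large enough $C_\Gamma$, we have $\beta L\ge12\log n$ and $\kappa\ge c_\Gamma b(G)$.

On segment $l$, moving away from $o$, let $a_l,y_l,z_l$ be the nodes at positions $0,2L,4L$. Call $y_l$ and $z_l$ *marked*. By (∗), distinct marked nodes are at distance at least $2L$ in $G$. Moreover, a tree node at distance less than $2L$ from a marked node lies on its segment, at the same distance along the segment.

**Step 2: barriers and wells.** For $B,D\in[0,L]^\kappa$, let $H=\beta f$, where

$$f(u)=2d(u,\mathcal T)+\max_l\big(B_l-d(u,y_l)\big)_+-\max_l\big(D_l-d(u,z_l)\big)_+ .$$

Then $H$ changes by at most $\gamma$ across each edge. Consider the model network

$$\pi(u)=\deg(u)e^{-H(u)},\qquad c(u,v)=e^{-\max(H(u),H(v))}.$$

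Put $M_l=\pi\{u:d(u,z_l)<L\}$ and $R_l=R(a_l,z_l)$. We claim that, for all $B,D$,

$$e^{\beta D_l}\le M_l\le n^2e^{\beta D_l},\qquad n^{-3}e^{\beta B_l}\le R_l\le ne^{\beta B_l}.\tag{8}$$

On the ball defining $M_l$, we have $f\ge-D_l$, with equality at $z_l$. This proves the first pair of bounds. Along the segment, $f\le B_l$, which bounds $R_l$ from above.

For the remaining bound, we show that every path in $G$ from $a_l$ to $z_l$ meets a node with $f\ge B_l-1$. Since $d(y_l,z_i)\ge2L$, we have $(D_i-d(u,z_i))_+\le(d(u,y_l)-B_l)_+$ for all $i$. Hence

$$f(u)\ge2d(u,\mathcal T)+B_l-d(u,y_l).\tag{9}$$

Project each node of the path to a nearest node of $\mathcal T$. Some edge $uv$ of the path has projections $x,x'$ whose tree path contains $y_l$. Name its ends so that $s=d(u,\mathcal T)\ge d(v,\mathcal T)$.

- If $s\ge L$, then $f(u)\ge2L-L\ge B_l$.
- If $s<L$, then $d(x,x')\le2s+1<2L$. By (∗), both projections lie on segment $l$, at most $2s+1$ apart along it. One of them is within $s$ of $y_l$. So $d(u,y_l)\le2s+1$, and (9) gives $f(u)\ge B_l-1$.

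The edges touching $\{f\ge B_l-1\}$ thus separate $a_l$ from $z_l$. Their total conductance is at most $n^2e^{-\beta(B_l-1)}$. By (R2), this proves (8).

**Step 3: tuning.** We now remove the powers of $n$ in (8). Set $N_l=n^3\Gamma^l$, and consider the continuous map

$$B_l\mapsto B_l+\beta^{-1}\log(N_l/R_l),\qquad D_l\mapsto D_l+\beta^{-1}\log(N_l/M_l).$$

By (8), each new coordinate lies between $0$ and $\beta^{-1}(\kappa\log\Gamma+6\log n)\le L$. Brouwer's theorem gives a fixed point in $[0,L]^{2\kappa}$. At this point, $R_l=M_l=N_l$ for every $l$.

Define the wells by

$$\Omega_l=\{u:2d(u,\mathcal T)+d(u,z_l)<D_l\}.$$

They are disjoint, and their union is $\{H<0\}$. The set $V_0$ of remaining nodes has $\pi(V_0)\le n^2$. Consequently $N_l-n^2\le\pi(\Omega_l)\le N_l$.

From $u\in\Omega_l$, follow a shortest path to $\mathcal T$ and then the segment to $z_l$. This path stays in $\Omega_l$, where conductances are at least 1. Hence $R(u,z_l)\le n$.

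The tree path from $o$ to $a_l$ consists of some stretches $[a_i,z_i]$ with $i<l$, together with edges of conductance at least 1. By (R1),

$$R(o,a_l)\le n+\sum_{i<l}N_i\le N_l/2,\qquad\text{so}\qquad N_l/2\le R(o,z_l)\le3N_l/2.$$

In particular, $R(o,u)\le2N_l$ on $\Omega_l$.

Let $\phi$ minimize the energy subject to $\phi(o)=0$ and $\phi(z_l)=1$. Then $\mathcal E(\phi)\le2/N_l$. On $\Omega_l$, (R1) gives $(1-\phi)^2\le2n/N_l\le1/4$. Testing with $\min(2\phi,1)$ shows that $R(o,\Omega_l)\ge N_l/8$.

Now apply Lemma 4.1 to $H$. Weights and conductances, and hence resistances, change by bounded factors. From here on, $\pi$ and $R$ refer to the resulting operator $A$. With constants independent of $\Gamma$,

$$\pi(V_0)\le Cn^2,\qquad \pi(\Omega_l)\asymp N_l,\qquad \max_{u\in\Omega_l}R(o,u)\le CN_l,\qquad R(o,\Omega_l)\ge cN_l.\tag{10}$$

**Step 4: the diffusion.** Let $t_l$ be the power of two in $[N_l^2\sqrt\Gamma,\,2N_l^2\sqrt\Gamma)$, so that $t_{l+1}=\Gamma^2t_l$. Fix $t\in[t_l,2t_l]$, and put

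$$p_s(u)=P^s(o,u)/\pi(u),\qquad \bar p=\sum_{s=0}^{t-1}p_s.$$

The spectrum of $P$ lies in $[0,1]$, and $(1-\lambda)\lambda^t\le1/t$ there. The spectral theorem shows that $p_s(o)$ is nonincreasing, and that

$$\mathcal E(p_t)\le p_t(o)/t,\qquad \langle p_t,p_t\rangle_\pi=p_{2t}(o)\le p_t(o).$$

Also $\mathcal E(\bar p)=\langle\bar p,p_0-p_t\rangle_\pi\le\bar p(o)$.

Since $\sum_u\pi(u)\bar p(u)=t$, some $u\in\Omega_l$ has $\bar p(u)\le Ct/N_l$. By (R1) and (10), $\bar p(o)\le Ct/N_l+\sqrt{CN_l\bar p(o)}$. As $t\ge N_l^2$, we conclude that

$$\bar p(o)\le Ct/N_l,\qquad p_t(o)\le C/N_l.$$

Applying (R1) to $p_t$ now gives

$$p_t(u)\le C/N_l\qquad(u\in\Omega_1\cup\dots\cup\Omega_l).\tag{11}$$

There are three ways for $X_t$ to miss $\Omega_l$.

- It lies in an earlier well. By (11), this has probability at most $C\sum_{i<l}N_i/N_l\le C/\Gamma$.
- It lies in $V_0$. By Cauchy–Schwarz, this has probability at most $\sqrt{\pi(V_0)p_t(o)}\le C\Gamma^{-1/2}$.
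- It lies in $\Omega_i$ for some $i>l$. A union bound over visits to $o$, with (R3), bounds this probability by $\bar p(o)/R(o,\Omega_i)\le C\sqrt\Gamma\,N_l/N_i$. The sum over $i>l$ is at most $C\Gamma^{-1/2}$.

Adding the three bounds proves (4). ∎

### A.4 PROOF FOR THEOREM 4.1

**(i)** One head is reversible with $\pi(u)=K_u/s_u$ and conductances $k(u,v)\asymp1$. By (R2) and (R3), all expected hitting times are at most $Cn^3$. Apply Proposition 4.1 with a single node as $S$ and $\delta=k_2/2$.

**(ii)** Let $b=b(G)$, and let $S$ be the set of centers in a burning cover. Then $|S|\le b$ and $n\le b^2\Delta^b$. Put $\delta=k_2e^{-2k_1}/(2\Delta)$. By (1), from every node the chain reaches $S$ within $b$ steps with probability at least $\delta^b$. Apply Proposition 4.1 with $T_S=b\delta^{-b}$.

**(iii)** Let $\varepsilon=C\Gamma^{-1/2}$ be the bound in (4), and let $q=2\log_2\Gamma$. Choose $\Gamma$, depending only on $m,k_1,k_2$, so that $4\varepsilon\le(2q)^{-m}$. Apply Proposition 4.2. For $l<\kappa$, the block $J_l=\{j:t_l<2^j\le t_{l+1}\}$ has $q$ elements, and

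$$\sum_{j\in J_l}\psi_j=A^{t_l}-A^{t_{l+1}}.\tag{12}$$

Fix $l_1<\dots<l_m<\kappa$. Starting from $x_0=\mathbf 1_o$ and $s_0=0$, we choose $j_i\in J_{l_i}$ inductively so that $x_i=\rho\psi_{j_i}x_{i-1}$ satisfies

$$\|x_i\|_1\ge(2q)^{-i},\qquad 0\le x_i\le A^{s_i}\mathbf 1_o,\qquad s_i=\sum_{a\le i}2^{j_a-1}<2^{j_i}.$$

For the inductive step, put $l=l_i$, so that $s_{i-1}\le t_l$. By the domination of $x_{i-1}$ and (4), the vector $A^{t_l}x_{i-1}$ has mass at most $\varepsilon$ outside $\Omega_l$. Likewise, $A^{t_{l+1}}x_{i-1}$ has mass at most $\varepsilon$ inside $\Omega_l$. By (12), some $j_i\in J_l$ satisfies

$$\|\rho\psi_{j_i}x_{i-1}\|_1\ge\langle\mathbf 1_{\Omega_l},\psi_{j_i}x_{i-1}\rangle\ge\frac{\|x_{i-1}\|_1-2\varepsilon}q\ge(2q)^{-i}.$$

The domination persists because $\rho\psi_jx\le A^{2^{j-1}}x$ for $x\ge0$ and $j\ge1$.

The coefficient of $n\mathbf 1_o$ along $(j_1,\dots,j_m)$ is $\|x_m\|_1\ge(2q)^{-m}$. Different choices of blocks give different coefficients. For large $C_m$, there are $\binom{\kappa-1}m\ge c_mb(G)^m$ choices, which proves (iii).

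The final assertions follow from (ii), (iii) and (3), taking $C_m\ge C_1$. ∎

### A.5 PROOF FOR COROLLARY 4.1

With one head, $A$ is self-adjoint in $\ell^2(1/\pi)$, and $\pi\asymp1$ on a path. For $\lambda\in[-1,1]$, the numbers $\psi_j(\lambda)$ with $j\ge2$ are nonnegative and sum to at most 1. Hence $\sum_j\psi_j(\lambda)^2\le9$, and $\mathcal N(A)\le C$.

For any $h$, we have $\|\psi_jx\|_2\le\sqrt n\,\|\psi_j\|\,\|x\|_2$. Theorem 4.1(ii) gives $\mathcal N(A)\le2n\Sigma(A)\le Cn^{3/2}$.

For the lower bound, fix $\Gamma$ so that the bound in (4) is at most $1/8$. Run Steps 2–4 of Appendix A.3 with $\mathcal T=G$, $L=\lfloor\sqrt n\rfloor$ and $\kappa=\lfloor\beta L/(2\log\Gamma)\rfloor$. Since $6L\kappa\le n/4$, the segments fit consecutively in the right half of the path, and (∗) is automatic. The resulting $A$ does not depend on $o$. Thus (4) and (11) hold for every $o$ in the left half.

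On $\Omega_l$, (8) gives $\pi(u)\le CN_le^{-\beta d(u,z_l)}$. By (11), $P^{t_l}(o,u)\le Ce^{-\beta d(u,z_l)}$ there. For a large enough constant $r_0$, the set

$$\Omega_l'=\{u\in\Omega_l:d(u,z_l)\le r_0\}$$

therefore has probability at least $3/4$ at time $t_l$. For $l<\kappa$, it has probability at most $1/8$ at time $t_{l+1}$.

Let $x$ be the indicator of the left half. By (12), each block $J_l$ contains a $j$ with $\langle\mathbf 1_{\Omega_l'},\psi_jx\rangle\ge cn$. Since $|\Omega_l'|\le2r_0+1$, this gives $\|\psi_jx\|_2^2\ge cn^2$. There are $\kappa-1\asymp\sqrt n$ blocks and $\|x\|_2^2\le n$, so $\mathcal N(A)\ge cn^{3/2}$. ∎
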